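# A Short Proof of the Primal Convergence Rates of Accelerated Dual Gradient Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—The accelerated dual gradient-projection (GPAD) algorithm minimizes a strongly convex cost over a closed convex set subject to affine inequalities. Patrinos and Bemporad showed that, if a Lagrange multiplier exists, the constraint violation and the cost error of the averaged primal iterate are $O(1/\nu^2)$ after $\nu$ iterations. This paper gives a simpler, self-contained proof, with equal or smaller bounds. Its main features are that: 1) the iteration is analyzed by combining two inequalities and summing, with no comparison point, estimate function or conjugate; 2) the optimal multiplier enters only afterwards, through the Cauchy–Schwarz inequality; and 3) the resulting constants for violation and cost cannot be lowered uniformly in $\nu$.**

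***Index Terms*—Accelerated gradient methods, convergence rates, Lagrangian duality, predictive control.**

## I. Introduction

Embedded model predictive control (MPC) requires a constrained optimization problem to be solved within a fixed time. Dual methods suit this task because their iterations are cheap. The control action, however, is a primal quantity, so a useful guarantee must bound primal cost and constraint violation. Patrinos and Bemporad [1] obtained such a guarantee for GPAD, which is Nesterov's method [2], [3] applied to the dual problem. Their main result [1, Ths. 4 and 5] gives $O(1/\nu^2)$ bounds on both quantities for a weighted average of the primal iterates.

The proof in [1] starts from an inequality of Tseng [4] that contains a free dual vector. Evaluating it at an optimal multiplier bounds an auxiliary sequence, which in turn bounds the violation. Evaluating it at a truncated multiplier bounds the cost. Necoara and Patrascu [5] treat conic constraints and include a proof of Tseng's inequality, in which the three-point inequality of the projection is applied at an interpolated comparison point. In [6], primal rates for a related method with two projections are deduced from an estimate-function bound.

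A different line of work studies certificates that do not involve an optimal solution. Examples are Nesterov's excessive gap condition [7], its use for constrained problems by Tran-Dinh and Cevher [8], and the recent primal-dual certificates of [9], [10]. The closest to ours is that of Gutman and Peña [11, Th. 1]. They bound the objective of the accelerated proximal gradient method by a conjugate function plus a quadratic in the averaged step, using induction and conjugate calculus.

In this paper we show that, for GPAD, a certificate of this kind follows directly from the formula for projecting on the orthant. We keep the setting of [1]: a strongly convex cost, affine inequalities, an existing multiplier, and any nonnegative starting point. The idea is as follows. The averaged iterate satisfies the constraints relaxed by a vector $r$. Its cost stays below the optimal value even after adding a penalty that is *quadratic* in $r$, with weight of order $\nu^2$. Relaxing the constraints can save only an amount *linear* in $r$. Hence $r=O(1/\nu^2)$. Remark 2 states which ingredients are inherited and which steps of the earlier proofs disappear.

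## II. Notation

The set of nonnegative integers is $\mathbb N$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Vector inequalities and $[y]_+=\max\{y,0\}$ are understood componentwise. A function $V$ is strongly convex on a convex set, with parameter $\mu_V>0$, if $V-\frac{\mu_V}{2}\|\cdot\|^2$ is convex there. Subscripts on vectors count iterations.

## III. Basic Setup

We study the problem

$$V^\star=\min_{z\in\mathcal Z}\{V(z)\mid g(z)\le 0\},\tag{1}$$

where $\mathcal Z\subseteq\mathbb R^n$ is closed and convex, $V$ is continuous and strongly convex on $\mathcal Z$ with parameter $\mu_V$, and $g:\mathbb R^n\to\mathbb R^m$ is affine. In linear MPC, $\mathcal Z$ is the set of trajectories of the model and $g$ collects the state and input constraints. The Lagrangian and the dual function are

$$\mathcal L(z,y)=V(z)+y'g(z),\qquad \Psi(y)=\min_{z\in\mathcal Z}\mathcal L(z,y),\qquad y\in\mathbb R^m,$$

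and $z^y$ denotes the unique minimizer.

We assume throughout that (1) is feasible, with solution $z^\star$, and that the set of multipliers $\mathcal Y^\star=\{y\ge0\mid\Psi(y)=V^\star\}$ is nonempty. The constraint qualifications in [1] serve to ensure this. We let $y^\star$ be any element of $\mathcal Y^\star$. Neither $\mathcal Z$ nor $\mathcal Y^\star$ has to be bounded.

The gradient $\nabla\Psi(y)=g(z^y)$ is Lipschitz continuous on $\mathbb R^m$. Let $L_\Psi>0$ be any Lipschitz constant for it. We use two standard facts, recalled with proofs in the Appendix. They are the descent inequality

$$\Psi(y)\ge\mathcal L(z^w,y)-\frac{L_\Psi}{2}\|y-w\|^2,\qquad y,w\in\mathbb R^m,\tag{2}$$

and the duality relations

$$\Psi(y)\le V^\star\le\mathcal L(z,y^\star),\qquad y\ge0,\ z\in\mathcal Z.\tag{3}$$

## IV. Accelerated Dual Gradient Projection

The accuracy notion and the algorithm are those of [1].

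*Definition 1:* A point $z\in\mathcal Z$ is $(\varepsilon_V,\varepsilon_g)$-optimal if $V(z)-V^\star\le\varepsilon_V$ and $\|[g(z)]_+\|_\infty\le\varepsilon_g$.

> **Algorithm 1: GPAD**
>
> **Input:** $y_0=y_{-1}\ge0$, $\theta_0=\theta_{-1}=1$. For $\nu=0,1,\dots$:
>
> 1. $w_\nu=y_\nu+\theta_\nu(\theta_{\nu-1}^{-1}-1)(y_\nu-y_{\nu-1})$
> 2. $z_\nu=\arg\min_{z\in\mathcal Z}\mathcal L(z,w_\nu)$
> 3. $y_{\nu+1}=[w_\nu+g(z_\nu)/L_\Psi]_+$
> 4. $\theta_{\nu+1}=\big(\sqrt{\theta_\nu^4+4\theta_\nu^2}-\theta_\nu^2\big)/2$

*Remark 1:* Put $t_\nu=1/\theta_\nu$ and $\vartheta_\nu=\sum_{i=0}^\nu t_i$, with $\vartheta_{-1}=0$. Step 4 says that $t_{\nu+1}$ is the positive root of $t^2-t=t_\nu^2$, so $t_{\nu+1}\ge t_\nu+\frac12$. Since $t_0=1$, for all $\nu\in\mathbb N$ we have

$$\vartheta_\nu=t_\nu^2,\qquad \vartheta_{\nu-1}=t_\nu(t_\nu-1),\qquad \kappa_\nu\triangleq\frac{L_\Psi}{\vartheta_\nu}\le\frac{4L_\Psi}{(\nu+2)^2}.\tag{4}$$

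The *averaged primal iterate* of [1] is

$$\bar z_\nu=\vartheta_\nu^{-1}\sum_{i=0}^\nu t_iz_i\in\mathcal Z .$$

The following lemma contains the whole analysis of the iteration.

*Lemma 2:* For every $\nu\in\mathbb N$ there is a vector $r_\nu\in\mathbb R^m$ such that

$$g(\bar z_\nu)\le r_\nu,\qquad V(\bar z_\nu)+y_0'r_\nu+\frac{\|r_\nu\|^2}{2\kappa_\nu}\le\Psi(y_{\nu+1}).\tag{5}$$

*Proof:* Let $d_i=y_{i+1}-w_i$. By Step 3, $g(z_i)\le L_\Psi d_i$, with equality in each component in which $y_{i+1}$ is nonzero. The definition of $\Psi$ (with $y_i\ge0$) and (2) therefore give, respectively,

$$\Psi(y_i)\le V(z_i)+L_\Psi d_i'y_i,\tag{6a}$$

$$\Psi(y_{i+1})\ge V(z_i)+L_\Psi d_i'y_{i+1}-\frac{L_\Psi}{2}\|d_i\|^2.\tag{6b}$$

Let $v_i=t_iw_i-(t_i-1)y_i$, so that $v_0=y_0$. Step 1 at iteration $i+1$ reads

$$v_{i+1}=t_iy_{i+1}-(t_i-1)y_i=v_i+t_id_i.\tag{7}$$

Subtract $\vartheta_{i-1}=t_i(t_i-1)$ times (6a) from $\vartheta_i=t_i^2$ times (6b). By (7),

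$$\begin{aligned}\vartheta_i\Psi(y_{i+1})-\vartheta_{i-1}\Psi(y_i)&\ge t_iV(z_i)+L_\Psi(t_id_i)'v_{i+1}-\frac{L_\Psi}{2}\|t_id_i\|^2\\&=t_iV(z_i)+\frac{L_\Psi}{2}\big(\|v_{i+1}\|^2-\|v_i\|^2\big).\end{aligned}\tag{8}$$

Also, $t_ig(z_i)\le L_\Psi t_id_i=L_\Psi(v_{i+1}-v_i)$. Sum this inequality and (8) over $i=0,\dots,\nu$ and divide by $\vartheta_\nu$. Since $g$ is affine and $V$ is convex on $\mathcal Z$,

$$g(\bar z_\nu)\le\kappa_\nu(v_{\nu+1}-y_0),\qquad V(\bar z_\nu)+\frac{\kappa_\nu}{2}\big(\|v_{\nu+1}\|^2-\|y_0\|^2\big)\le\Psi(y_{\nu+1}).$$

This is (5) with $r_\nu=\kappa_\nu(v_{\nu+1}-y_0)$. ∎

### A. Primal Infeasibility Bound

The next theorem implies [1, Th. 4], since $\|\cdot\|_\infty\le\|\cdot\|$.

*Theorem 3:* Under the assumptions of Section III, for every $\nu\in\mathbb N$,

$$\|[g(\bar z_\nu)]_+\|\le\|r_\nu\|\le\frac{8L_\Psi}{(\nu+2)^2}\|y_0-y^\star\|.\tag{9}$$

*Proof:* The first inequality holds because $g(\bar z_\nu)\le r_\nu$. By (5), (3) and $y^\star\ge0$,

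$$V(\bar z_\nu)+y_0'r_\nu+\frac{\|r_\nu\|^2}{2\kappa_\nu}\le\Psi(y_{\nu+1})\le V^\star\le V(\bar z_\nu)+y^{\star\prime}r_\nu.\tag{10}$$

Comparing the two ends gives $\|r_\nu\|^2\le2\kappa_\nu(y^\star-y_0)'r_\nu$. Hence $\|r_\nu\|\le2\kappa_\nu\|y^\star-y_0\|$, and (4) concludes the proof. ∎

### B. Primal Suboptimality Bounds

Both cost bounds can be read from (10). They imply [1, Th. 5], where the upper bound has $\|y^\star\|^2+\|y_0\|^2$ in place of $\|y_0\|^2$.

*Theorem 4:* Under the assumptions of Section III, for every $\nu\in\mathbb N$,

$$V(\bar z_\nu)-V^\star\le V(\bar z_\nu)-\Psi(y_{\nu+1})\le\frac{2L_\Psi}{(\nu+2)^2}\|y_0\|^2,\tag{11a}$$

$$V(\bar z_\nu)-V^\star\ge-\frac{8L_\Psi}{(\nu+2)^2}\|y_0-y^\star\|\,\|y^\star\|.\tag{11b}$$

*Proof:* Since $-y_0'r_\nu-\|r_\nu\|^2/(2\kappa_\nu)\le\kappa_\nu\|y_0\|^2/2$, the first two inequalities of (10), together with (4), give (11a). The last inequality of (10) gives $V(\bar z_\nu)-V^\star\ge-\|y^\star\|\|r_\nu\|$, and (11b) follows from (9). ∎

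This completes the proof of the main result of [1].

*Remark 2:* The weights $\vartheta_i$ and the sequence $v_i$ are classical [2]–[4], and the summation of $t_ig(z_i)$ is taken from [1]. Inequality (8) is Tseng's one-step inequality with its free vector set to zero, and (5) has the shape of the certificates in [7], [8], [11]. The sharper form of (11a) can also be obtained by choosing the zero vector in [1, Eq. (18)], a choice made in [5] as well.

The simplification is that this single instance is enough, and that it can be proved directly from (6). The underlying reason is that the difference between the two sides of Tseng's inequality is affine in the free vector. Its sign on the orthant is thus decided by its value at zero and by its slope, and the slope condition is just $g(z_i)\le L_\Psi d_i$. Compared with [1], [4], [5], we therefore need no interpolated comparison point, three-point inequality, sum of linearization errors, separate bound on $\|v_\nu-y^\star\|$, or truncated multiplier. Compared with [11], we need no conjugates or subgradients.

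Iteration counts follow at once. For $y_0=0$ they are those of [1, Cor. 6 and Eq. (24)].

*Corollary 5:* Let $\Delta=\min_{y^\star\in\mathcal Y^\star}\|y_0-y^\star\|$ and $\varepsilon_V,\varepsilon_g>0$. Then $\bar z_\nu$ is $(\varepsilon_V,\varepsilon_g)$-optimal whenever

$$\nu+2\ge\max\left\{\|y_0\|\sqrt{2L_\Psi/\varepsilon_V},\ \sqrt{8L_\Psi\Delta/\varepsilon_g}\right\}.\tag{12}$$

If $y_0=0$, then $V(\bar z_\nu)\le V^\star$ for every $\nu$, and $\bar z_\nu$ is $(0,\varepsilon_g)$-optimal whenever $\nu+2\ge\sqrt{8L_\Psi\Delta/\varepsilon_g}$.

*Proof:* Apply (9) and (11a) with the multiplier nearest to $y_0$. ∎

*Remark 3:* The warm-start count [1, Eq. (23)] is printed with $\Delta$ in place of $\|y_0\|$ in (12). For the averaged iterate, that version does not hold in general. Take $\mathcal Z=\mathbb R$, $V(z)=\frac12(z-a)^2$ with $a>0$, $g(z)=z$, $L_\Psi=1$ and $y_0=a+1$. Then $y^\star=a$, $\Delta=1$, $z_0=-1$, and $z_i=0$ for $i\ge1$. Thus $V(\bar z_\nu)-V^\star\ge a\theta_\nu^2$, which is unbounded in $a$. Theorems 4 and 5 of [1] are not affected.

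### C. Convergence Rate of the Averaged Primal Sequence

The same lemma bounds the distance from the optimizer and, as a by-product, the dual error.

*Theorem 6:* Under the assumptions of Section III, for every $\nu\in\mathbb N$,

$$\frac{\mu_V}{2}\|\bar z_\nu-z^\star\|^2+\big(V^\star-\Psi(y_{\nu+1})\big)\le\frac{2L_\Psi}{(\nu+2)^2}\|y_0-y^\star\|^2.\tag{13}$$

*Proof:* We have $V^\star=\Psi(y^\star)\le\mathcal L(z^\star,y^\star)\le V^\star$, so $z^\star$ minimizes $\mathcal L(\cdot,y^\star)$ on $\mathcal Z$. By strong convexity [see (14)] and (5), the left side of (13) is at most

$$\mathcal L(\bar z_\nu,y^\star)-\Psi(y_{\nu+1})\le(y^\star-y_0)'r_\nu-\frac{\|r_\nu\|^2}{2\kappa_\nu}\le\frac{\kappa_\nu}{2}\|y^\star-y_0\|^2 .$$

Now use (4). ∎

Both terms on the left of (13) are nonnegative. Hence (13) contains the dual rate [1, Cor. 3]. It also implies [1, Th. 8], without differentiability of $V$, because $\|y_0-y^\star\|^2\le\|y_0\|^2+\|y^\star\|^2$ for nonnegative vectors.

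## V. Tightness of the Bounds

A scalar example shows that the short argument loses nothing in the constants. Its dual function is of Huber type, a familiar worst case for gradient methods [12].

*Proposition 7:* None of the constants $8$, $2$, $8$ in (9), (11a), (11b) can be replaced by a smaller one that is valid for all $\nu$, all $y_0\ge0$ and all problems of Section III.

*Proof:* Let $\mathcal Z=[-1,1]$, $V(z)=\frac12(z-a)^2$ with $a>0$, and $g(z)=z$. Then $z^y$ is the projection of $a-y$ on $[-1,1]$, $y^\star=a$, $V^\star=a^2/2$, and we may take $L_\Psi=1$.

Let $\sigma_i$ be the sequence $y_i$ that Steps 1 and 3 would produce from $y_0=0$ if every $g(z_i)$ were equal to $1$. It is increasing and has $d_i=1$. By (7), $t_i\sigma_{i+1}-(t_i-1)\sigma_i=\vartheta_i$. Multiplying by $t_i$ and summing gives $\sigma_{\nu+1}=\vartheta_\nu^{-1}\sum_{i=0}^\nu t_i^3$. Since $t_{i+1}-t_i\to\frac12$, we obtain $8\sigma_{\nu+1}/(\nu+2)^2\to1$.

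Fix $\nu$ and choose $a=\sigma_{\nu+1}$. If $y_0=0$, induction on $i\le\nu$ gives $w_i=\sigma_{i+1}-1\le a-1$, $z_i=1$ and $y_{i+1}=\sigma_{i+1}$. Therefore $g(\bar z_\nu)=1$ and $V(\bar z_\nu)-V^\star=\frac12-a$. The bounds in (9) and (11b) are $8a/(\nu+2)^2$ and $-8a^2/(\nu+2)^2$.

If instead $y_0=2a$, the same induction gives $w_i=2a-\sigma_{i+1}+1\ge a+1$, $z_i=-1$ and $y_{i+1}=2a-\sigma_{i+1}>0$. Therefore $V(\bar z_\nu)-V^\star=a+\frac12$, while the bound in (11a) is $8a^2/(\nu+2)^2$.

In all three cases the ratio of the attained value to the bound tends to $1$ as $\nu\to\infty$. ∎

## VI. Conclusions

For strongly convex problems with affine inequalities and a Lagrange multiplier, the primal guarantees of GPAD follow from the single chain of inequalities (10). The iteration enters that chain only through the two inequalities (6) and the momentum identity (7). The resulting constants for constraint violation and cost are asymptotically sharp.

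## Appendix

We recall the standard facts of Section III (see, e.g., [13]).

*Proof of (3):* For $y\ge0$ we have $\Psi(y)\le\mathcal L(z^\star,y)\le V^\star$. For $z\in\mathcal Z$ we have $V^\star=\Psi(y^\star)\le\mathcal L(z,y^\star)$. ∎

*Smoothness of $\Psi$ and proof of (2):* For $z\in\mathcal Z$ and $s\in(0,1)$, strong convexity gives

$$\Psi(y)\le\mathcal L\big((1-s)z^y+sz,y\big)\le(1-s)\Psi(y)+s\mathcal L(z,y)-\frac{\mu_V}{2}s(1-s)\|z-z^y\|^2 .$$

Subtracting $\Psi(y)$, dividing by $s$ and letting $s\to0$ yields

$$\mathcal L(z,y)\ge\Psi(y)+\frac{\mu_V}{2}\|z-z^y\|^2.\tag{14}$$

Write $g(z)=Az-b$. Adding (14) for the pairs $(z^w,y)$ and $(z^y,w)$ gives $\mu_V\|z^y-z^w\|^2\le(y-w)'A(z^w-z^y)$. Hence $y\mapsto g(z^y)$ is Lipschitz with constant $\|A\|^2/\mu_V$. The definition of $\Psi$ gives

$$(y-w)'g(z^y)\le\Psi(y)-\Psi(w)\le(y-w)'g(z^w),$$

so $\nabla\Psi(w)=g(z^w)$. Finally,

$$\Psi(y)-\mathcal L(z^w,y)=\int_0^1\big(\nabla\Psi(w+s(y-w))-\nabla\Psi(w)\big)'(y-w)\,ds\ge-\frac{L_\Psi}{2}\|y-w\|^2,$$

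which is (2). ∎
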